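\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{mech}{Mechanism}
\newtheorem{attack}{Attack}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\out}{\mathsf{out}}
\newcommand{\tv}{\mathrm{TV}}
\DeclareMathOperator{\osc}{osc}

\title{Implementing the Exponential Mechanism Exactly\\ with Pure Timing Privacy at Optimal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ilvento showed that the exponential mechanism can be sampled exactly on a finite computer by working in base $2$. For $n$ outcomes and utilities of range $R$, that sampler computes with numbers of more than $n+R$ bits. It is exact only for integer utilities and special values of $\eps$. It also has a timing channel, which can be made unlikely but rules out pure differential privacy (DP).

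We give a sampler that is exact in base $e$ and in base $2$, for all rational utilities. Its output and its entire execution trace are jointly $2\eps$-DP with $\delta=0$, the same bound as for the output alone. With $\ell$-bit parameters it takes expected time $O(n+\eps R+\ell)$ and $O(\eps R+\ell)$ fair bits. For Ilvento's parameters it never uses more than $O(\ell)$ bits of working memory. For $\eps\le1$ and parameters of logarithmic length, we prove that the randomness is optimal up to a constant factor, and so is the time once $\eps R\ge\ln n$. For fixed $n$ and rational $\eps$ we also find the leading constant: privacy $2\eps$ takes asymptotically twice as many random bits as any larger privacy parameter.

The trace of an efficient exact sampler must reveal something beyond the output. It can still be free of charge, because the exponential mechanism falls short of its privacy bound by at least the total variation distance between its two output distributions. We build a sampler whose leakage fits in this gap.
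\end{abstract}

\section{Introduction}
A proof of differential privacy \cite{dwork} concerns a probability distribution, while an adversary observes a program. Rounding errors can make the program sample the wrong distribution \cite{mironov}. A program that samples the right one can still betray its input through its running time \cite{haeberlen,jin}. The two repairs pull against each other, since exact sampling from fair bits generally requires a loop of random length.

Ilvento \cite{ilvento} studied both problems for the exponential mechanism of McSherry and Talwar \cite{mt}. The main result of that paper is an exact sampler for integer utilities and $e^{-\eps}=(x/2^y)^z$, with $x,y,z$ positive integers. It writes down every weight and every partial sum in full, at a precision of $p\ge n+Ryz$ bits. It then makes at least $k$ draws of $p$ bits each, so that timing is uninformative except with probability $2^{-k}$. Other utilities are first rounded to integers, which changes the output distribution.

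We strengthen this result in privacy, cost and generality, with a single algorithm (Theorem~\ref{thm:main}). Table~\ref{tab:compare} gives the comparison. Our contributions are (1) an exact sampler that remains purely private, with no increase in the privacy parameter, when its trace is observed; (2) linear time and logarithmic memory for that sampler; (3) matching lower bounds on randomness and time; and (4) the leading constant of the randomness required in base $e$ (Theorem~\ref{thm:constant}). The upper and lower bounds extend to $\delta>0$, where $\eps R$ is replaced by essentially $\min\{\eps R,\ln(1/\delta)\}$.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}\hline
 & Ilvento \cite{ilvento} & Theorem~\ref{thm:main} with $\delta=0$\\\hline
Exact for & $e^{-\eps}=(x/2^y)^z$, & these, rational $\eps$, rational $\eps/\ln 2$;\\
 & integer utilities & rational utilities\\\hline
Timing guarantee & fails with probability $\le2^{-k}$ & pure $2\eps$-DP jointly with the output\\\hline
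Work & $\Omega(n)$ operations on $p$-bit numbers & $O(n+\eps R+\ell)$ on $\ell$-bit words\\\hline
Random bits & at least $kp$ & $O(\eps R+\ell)$\\\hline
Working memory & $p$ bits per number & $O(\ell)$ bits in total\\\hline
\end{tabular}
\caption{Here $p\ge n+Ryz$, while $\ell=O(y+\log(nRz))$ on the same inputs. Our work and randomness bounds hold in expectation. The memory bound holds in the worst case on the inputs of \cite{ilvento}, and in expectation otherwise.}
\label{tab:compare}
\end{table}

\subsection{Preliminaries on Privacy and Timing}
The sampler sees the database only through the vector $u\in[0,R]^n$ of utilities of the $n\ge2$ outcomes. The entries of $u$ are multiples of $1/D$, where $R$ and $D$ are public positive integers. We normalize the sensitivity to $1$ and call $u,u'$ \emph{adjacent} if $\|u-u'\|_\infty\le1$. We write $\Pr_u$ for probabilities on input $u$.

\begin{definition}[Differential Privacy]
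An observation $X$ of a randomized program is $(\eps',\delta)$-DP if $\Pr_u[X\in S]\le e^{\eps'}\Pr_{u'}[X\in S]+\delta$ for all adjacent $u,u'$ and all sets $S$. When $\delta=0$ the privacy is \emph{pure}, and we write $\eps'$-DP.
\end{definition}

We allow $\eps=r\ln b$, where $r>0$ is rational and $b$ is either $e$ or a rational greater than $1$. The \emph{integral case} is the one in which $b$ is rational, $r$ is an integer and $D=1$. It contains the setting of \cite{ilvento}, by taking $b=2^y/x$ and $r=z$. Let $\ell$ be an integer such that $n$, $R$, $D$ and the numerators and denominators of the rational parameters are below $2^\ell$. Then $\eps\ge2^{-2\ell}$.

Programs run on a RAM with $\ell$-bit words and read-only access to the integers $Du_i$. An instruction is an arithmetic operation (including multiplication and integer division), a shift, a comparison, a conditional move, a memory access, a jump, or the draw of one fair bit. Working memory excludes the input.

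\begin{definition}[Trace]
The \emph{trace} of a run is the sequence of instructions executed and addresses accessed. It determines the running time and the number $C$ of random bits drawn.
\end{definition}

\noindent Our goal is privacy of the pair consisting of the output $\out$ and the trace.

Several earlier works are close to ours. Joint privacy of output and running time was studied by Ben Dov, David, Naor and Tzalik \cite{bendov} and by Ratliff and Vadhan \cite{rv24,rv25}. Their general conversions to pure timing privacy address databases of unbounded size and perturb the output distribution. Timing-private forms of the exponential mechanism are listed as future work in \cite{rv24}. Balcer and Vadhan \cite{balcer} obtain pure privacy in bounded time, also by modifying the distribution. Awan and Rao \cite{awan} show that the iteration count of a rejection sampler is not purely private unless its acceptance probability is constant. They give samplers whose iteration count has a data-independent law, in a model where iterations use exact real quantities and all cost the same. With fair bits, the cost of an exact iteration is itself random and depends on the data.

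Without timing protection, exact sampling in small expected space is already available: propose outcomes uniformly and accept them with the $e^{-x}$ coin of Canonne, Kamath and Steinke \cite{cks}. This can take $\Theta(n)$ proposals, and their number leaks. Other recent exact samplers \cite{hafner,draper} target speed, entropy or space. Work on the randomness complexity of DP \cite{csv,gkkm,kalinin} counts random bits but does not reveal the count to the adversary.

\subsubsection*{The target distribution}
\begin{mech}[Exponential Mechanism \cite{mt}]\label{mech:exp}
Let $w_i=e^{-\eps(u_i-\min_ju_j)}$ and $Z=\sum_iw_i$. Output $i$ with probability $p_i=w_i/Z$. This mechanism is $2\eps$-DP.
\end{mech}

\noindent A sampler is \emph{exact} if it halts almost surely and has this output law on every input. Note that $1\le Z\le n$ and $\max_ip_i=1/Z$. The smallest probability over all inputs and outcomes is
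\[\pi=\frac1{1+(n-1)e^{\eps R}}\ge\frac{e^{-\eps R}}n.\]
Primed quantities belong to a second input $u'$. We write $\tv$ for the total variation distance between $p$ and $p'$, and $\osc(v)=\max_iv_i-\min_iv_i$. Adjacent inputs have $\osc(u-u')\le2$.

\section{Subverting Exact Samplers}
We first ask what an adversary can learn from $C$. Throughout this section the inputs are $\{0,\dots,R\}^n$, as for $n$ counting queries on $R$ records.

\begin{attack}[Slow runs]\label{att:slow}
This is the channel identified in \cite{ilvento}. That sampler draws a value below the least power of two that is at least the total weight, and retries if the value is too large. Take $\eps=\ln2$. On $u=(0,0)$ no draw is rejected. On $u'=(0,1)$ each draw is rejected with probability $1/4$. With $k$ forced draws, a further draw occurs with probability $4^{-k}$ on $u'$ and never on $u$. No choice of $k$ gives pure privacy.
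\end{attack}

One could answer this attack by making long runs possible on every input. Short runs are a separate danger.

\begin{attack}[Fast runs]\label{att:fast}
Suppose an exact sampler can, on some input, output $o$ after $t<\log_2(1/\pi)$ bits. The probability of this event is a multiple of $2^{-t}$ on every input. It is therefore zero on an input with $p_o=\pi$. A path between these two inputs contains an adjacent pair such that the event is possible on one and impossible on the other.
\end{attack}

Divisibility arguments of this kind appear in \cite{bendov,rv25}. We push them further to obtain bounds that our samplers match. Define
\[L=\min\{\eps R,\ \eps+\ln(1/\delta)\},\]
so that $L=\eps R$ when $\delta=0$.

\begin{theorem}\label{thm:lower}
Consider an exact sampler for which $(\out,C)$ is $(\eps',\delta)$-DP.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\delta=0$ and $\eps'<\infty$, then $C\ge\log_2(1/\pi)$ on every run.
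\item If $\eps'=2\eps$, $\eps\le1$ and $\delta\le\eps/18$, then $\max_u\E_u[C]=\Omega(L+\log(n/\eps))$.
\item Fix $n$ and a rational $\eps$, and let $R\to\infty$. If $\delta=0$ and $\eps'=2\eps$, then $C\ge(2-o(1))\log_2(1/\pi)$ on every run.
\end{enumerate}
\end{theorem}

Part (a) is Attack~\ref{att:fast}. It shows in particular that a public bound on the utility range is necessary. The next proposition rules out some natural stronger goals.

\begin{proposition}\label{prop:limits}
The following hold for exact samplers.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\eps R\ge\ln n$, then on some input at least $n/2-1$ utilities are read in expectation.
\item Suppose the law of $C$ given $\out$ does not depend on the input. Then $\eps$ is irrational. If $\eps=\ln2$ and $n=R+1\ge4$, then $C\ge2^R$ on every run.
\item If $\eps=\ln2$ and $n=2R$, a sampler that never makes more than $k$ passes over $u$ needs $(R-1)/(2k-1)$ bits of memory in the worst case.
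\item If $\eps$ is rational, no finite amount of memory suffices in the worst case.
\end{enumerate}
\end{proposition}

The remaining proofs are in the appendix. By (b), an efficient exact sampler has to leak something beyond its output. By (c), precision linear in $R$ is forced on any design that, like \cite{ilvento}, reads the utilities a fixed number of times. Our sampler reads them a random number of times, constant in expectation.

\section{Sampling Exactly with a Private Trace}
The sampler is a rejection sampler run on a rigid schedule. It has four ingredients.
\begin{enumerate}[leftmargin=*]
\item Unused privacy budget: a side channel is free if its log-likelihood changes by at most $\tv/2$, even in the presence of a small additive error.
\item Acceptance coins: we toss a coin of bias $Aw_i$, where $A$ may be large, without ever writing $w_i$ down.
\item Shifted proposals: rounding the weights to randomly shifted powers of two takes constant time per outcome. It makes the acceptance probability bounded below and Lipschitz in total variation.
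\item A schedule: padding reduces the trace to one integer, whose law is governed by that acceptance probability.
\end{enumerate}

\subsection{Unused privacy budget}
The log-likelihood ratios of the exponential mechanism lie in an interval of length $\eps\osc(u-u')$. This is the bounded range property of Durfee and Rogers \cite{durfee}. If one ratio is nearly as large as that length, then none is much below zero, so the two distributions nearly coincide. The next lemma spends the resulting slack.

\begin{lemma}\label{lem:slack}
Let $\lambda>0$ and $\eps\osc(u-u')\le\lambda$, and fix an outcome $o$. Suppose that numbers $S,S'$ and $\varphi,\varphi'\ge1$ satisfy
\[|S-p_o\varphi|\le\tau,\qquad|S'-p'_o\varphi'|\le\tau,\qquad\ln(\varphi/\varphi')\le\tv/2.\]
If $16e^\lambda\tau\le\min(\lambda,1)\,p_o^2$, then $S\le e^\lambda S'$.
\end{lemma}
\begin{proof}
Let $\sigma=\lambda-\ln(p_o/p'_o)$. The numbers $\ln(p_i/p'_i)$ equal $\eps(u'_i-u_i)$ plus a constant, so $p_i\ge e^{-\sigma}p'_i$ for all $i$. Summing over $i$ gives $\sigma\ge0$, and then
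\[\tv=\sum_i(p'_i-p_i)_+\le1-e^{-\sigma}\le\sigma.\]
We also have $\sigma\ge\min(\lambda,1)p_o/4$. This is clear if $\sigma\ge\lambda/2$. Otherwise $p'_o\le e^{-\lambda/2}p_o$, and it follows from $\sigma\ge\tv\ge(1-e^{-\lambda/2})p_o$. Therefore
\[e^\lambda S'\ge e^\sigma p_o\varphi'-e^\lambda\tau\ge e^{\sigma/2}p_o\varphi-e^\lambda\tau\ge S+\frac{\sigma p_o}2-(1+e^\lambda)\tau\ge S.\qedhere\]
\end{proof}

\subsection{Acceptance coins at low precision}
Put
\[h=\lceil\log_2n\rceil+1,\qquad\kappa=\frac{\eps}{D\ln2},\qquad v_i=D\bigl(u_i-\min_ju_j\bigr).\]
Each $v_i$ is an integer in $[0,RD]$, and $w_i=2^{-\kappa v_i}$.

\begin{lemma}\label{lem:coin}
Let $v\in\{0,\dots,RD\}$ and $w=2^{-\kappa v}$. Let $A\ge0$ be a rational of $O(\ell)$ bits with $16A\max(w,2^{-h})\le1$. There is a procedure $\textsc{Coin}(v,A)$, using a constant number of integer registers, that returns $1$ with probability exactly $Aw$ and $0$ otherwise.

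Count one register operation or one fair bit as a step. For an absolute integer constant $c_0$ and every integer $j\ge1$, the procedure takes more than $c_0(\ell+j)$ steps with probability at most $2^{-j}$. Its registers hold $O(\ell)$ bits in the integral case, and $O(\ell+\log t)$ bits during the first $t$ steps in general.
\end{lemma}

The proof is in the appendix. We sum the alternating series for $w$ in fixed-point arithmetic and round each term at random. This gives an unbiased estimate $Y$ with $0\le AY\le1$ on every run, and we finish with a coin of bias $AY$. Randomized rounding is applied to the utilities in \cite{ilvento}, where it biases the weights. Here it enters only linearly, so it introduces no bias.

\subsection{Proposals from a shifted grid}
Rounding weights to powers of two is a standard way to obtain a good proposal distribution. By itself it does not suit Lemma~\ref{lem:slack}. Changing only the smallest utility rescales all the other $w_i$, which can change the acceptance probability by a constant while moving $p$ by $O(1/n)$. We remove this dependence on scale by shifting the exponents by a common random amount. Random shifts are used in \cite{csv,kalinin} for the different purpose of saving entropy.

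Let $g=6\ell+10$. Fix a dyadic number $\tilde\kappa$, and for $\tilde s\in[0,1)$ a dyadic number $c(\tilde s)$, such that
\[0\le\tilde\kappa-\kappa\le\frac{2^{-g}}{RD},\qquad0\le2^{-\tilde s}-c(\tilde s)\le2^{-g}.\]
Both have $O(\ell)$ bits. They are computed deterministically, in time $O(\ell)$ and $O(1)$ words, from $O(\ell)$ terms of the series for the logarithm and the exponential.

\begin{algorithm}[htbp]
\caption{One proposal}\label{alg:propose}
\begin{algorithmic}[1]
\Procedure{Propose}{$u$}
\State Draw $\tilde s$ uniformly from $2^{-g}\{0,\dots,2^g-1\}$
\State First pass: find $\min_ju_j$
\State Second pass: $Q\gets\sum_i2^{h-k_i}$, where $k_i=\lfloor\min(\tilde\kappa v_i,h)+\tilde s\rfloor$ \Comment{$k_i$ is not stored}
\State $P\gets$ the least power of two with $P\ge Q$
\State Draw a uniform integer of $2h$ bits, and let $U$ be its residue modulo $P$
\State Third pass: find the least $I$ with $\sum_{i\le I}2^{h-k_i}>U$, and record $v_I$ and $k_I$
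\If{$U\ge Q$} \textbf{return} $(1,0,0)$ \Comment{certain to be rejected}
\EndIf
\State \textbf{return} $\bigl(I,\ v_I,\ A=P\,c(\tilde s)\,2^{k_I}/(64Q)\bigr)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

A \emph{trial} obtains $(I,v,A)$ from Algorithm~\ref{alg:propose} and accepts $I$ if $\textsc{Coin}(v,A)=1$.

\begin{lemma}\label{lem:trial}
The arguments passed to \textsc{Coin} satisfy the hypothesis of Lemma~\ref{lem:coin}. There is a number $a(u)\ge1/256$ such that a trial accepts each outcome $i$ with probability exactly $a(u)p_i$. For any two inputs,
\[|a(u)-a(u')|\le\tv/8.\]
\end{lemma}

The proof is in the appendix. The Lipschitz constant does not depend on $n$, and this is why a constant expected number of passes is enough.

\subsection{Reducing the trace to one integer}
Algorithm~\ref{alg:main} runs trials in \emph{rounds} of fixed length. A coin that does not finish within its round is continued in the next one, since abandoning it would bias the output. Rounds are grouped into \emph{epochs}. Once an outcome has been accepted, it is released after a geometric number of further epochs. Random delays as a timing defense go back to \cite{haeberlen}; see also \cite{awan,rv24}.

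\begin{algorithm}[htbp]
\caption{The exponential mechanism with a private trace}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Sample}{$u,K$}
\Loop \Comment{one epoch}
\For{$2048$ rounds}
\State $(I,v,A)\gets\textsc{Propose}(u)$
\State If no coin is pending, start $\textsc{Coin}(v,A)$ for candidate $I$; otherwise discard $(I,v,A)$
\State Advance the pending coin by exactly $c_0(\ell+K)$ steps, idling once it finishes
\State If it has returned $1$ and no outcome is stored, store its candidate
\EndFor
\State Draw a fair bit
\State If the bit is $1$ and an outcome is stored, \textbf{return} that outcome \label{line:halt}
\EndLoop
\EndProcedure
\end{algorithmic}
\end{algorithm}

The conjunction in Line~\ref{line:halt} is the only data-dependent value on which the program branches. Section~\ref{sec:impl} explains how to arrange this. The trace is then a fixed function of the number $T$ of epochs.

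\begin{lemma}\label{lem:schedule}
Let $K\ge25$. Algorithm~\ref{alg:main} is exact, and $\Pr_u[T>t]\le2^{10-t}$. For each $t\ge1$ there is a function $\varphi_t\ge1$ of the input such that, for all $u,u'$ and $o$,
\[\bigl|2^{t+1}\Pr_u[\out=o,\,T=t]-p_o\varphi_t(u)\bigr|\le2^{21-K},\qquad\ln\frac{\varphi_t(u)}{\varphi_t(u')}\le\frac{\tv}2.\]
\end{lemma}

The proof is in the appendix. The error bound is uniform in $t$, which is what defeats Attack~\ref{att:slow}.

\subsection{The main theorem}
\begin{theorem}\label{thm:main}
Let $0\le\delta<1$ and $L=\min\{\eps R,\eps+\ln(1/\delta)\}$. Run Algorithm~\ref{alg:main} with an integer $K=O(L+\ell)$ such that
\[2^K\ge\frac{2^{25}n^2e^{2L+2\eps}}{\min(\eps,1)}.\]
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The output has exactly the law of Mechanism~\ref{mech:exp}.
\item The output and the trace are jointly $(2\eps,\delta)$-DP. More generally, for $\eps\le\lambda\le2\eps$, the $(\lambda,\delta)$-DP inequality holds for every pair of inputs with $\eps\osc(u-u')\le\lambda$.
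\item The expected time is $O(n+L+\ell)$, and the expected number of random bits is $O(L+\ell)$.
\item The working memory is $O(\ell)$ bits on every run in the integral case. In general it is $O(\ell+\log T)$ bits, where $\Pr[T>t]\le2^{10-t}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Such a $K$ exists because $2^{-2\ell}\le\eps\le L$. Part (a) is in Lemma~\ref{lem:schedule}.

For (b), consider an outcome with $p_o\ge e^{-L}/n$. By the choice of $K$, the number $\tau=2^{21-K}$ satisfies $16e^\lambda\tau\le\min(\lambda,1)p_o^2$. Lemmas~\ref{lem:slack} and~\ref{lem:schedule} then give
\[\Pr_u[\out=o,\,T=t]\le e^\lambda\Pr_{u'}[\out=o,\,T=t]\qquad\text{for all }t.\]
If $L=\eps R$, this covers every outcome. Otherwise the remaining outcomes have total probability at most $e^{-L}\le\delta$ on input $u$. The trace is a fixed function of $T$, so (b) follows. The costs in (c) and (d) are counted in Section~\ref{sec:impl}.
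\end{proof}

Taking $\lambda=\eps$ recovers the usual improvement for monotone utilities. To obtain a guarantee of the form given in \cite{ilvento} as well, pad the run to $\max(T,k+10)$ epochs. This is post-processing, so (b) is preserved. The trace is then constant except with probability $2^{-k}$, at $O(k)$ times the cost.

Suppose $\eps\le1$, $\delta\le\eps/18$ and $\ell=O(L+\log(n/\eps))$. Then the randomness in (c) is optimal by Theorem~\ref{thm:lower}(b). If also $\eps R\ge\ln n$, the time is optimal by that bound together with Proposition~\ref{prop:limits}(a). For $\delta=0$, the condition on $\ell$ holds whenever the parameters have $O(\log(nR/\eps))$ bits, since $\ln R\le\eps R+\ln(1/\eps)$. By Proposition~\ref{prop:limits}(d), the worst-case memory bound cannot extend to base $e$.

\section{Implementation}\label{sec:impl}
\subsubsection*{Fixed control flow}
Arithmetic on a constant number of words takes a fixed sequence of $O(1)$ instructions. \textsc{Propose} makes three complete passes, and each of its other loops is run for a fixed number $O(\ell)$ of iterations. Its tests are replaced by conditional moves, as are the tests within a round.

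\textsc{Coin} is a program of constant length with a constant number of registers. To simulate one step, we evaluate every instruction of that program on copies of the registers, ignoring overflow and division by zero. Conditional moves then keep the result selected by the simulated program counter. Each simulated step draws one fair bit, which is discarded unless the selected instruction asks for it. Whether a bit is used is determined by the past, so the bits that are used remain independent and fair.

\subsubsection*{Costs}
In the integral case, all registers and counters have $O(\ell)$ bits, because $K\le2^{O(\ell)}$. Every epoch executes the same $O(n+\ell+K)$ instructions and draws the same number $O(\ell+K)$ of bits. No epoch counter is needed.

In general we keep an epoch counter $t$. During epoch $t$ we give each register a length of $O(\ell+\log t)$ bits that depends only on $t$ and the public parameters. This suffices by Lemma~\ref{lem:coin}, and the trace is still a function of $T$. The time for epoch $t$ grows by a factor polynomial in $1+\log t$, and its number of random bits is unchanged. Summing against the tail bound for $T$ completes the proof of Theorem~\ref{thm:main}.

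\subsection{Applications and sharp constants}
\subsubsection*{Large outcome spaces}
Suppose $u$ is presented as a public number $B$ of consecutive blocks of equal utility. The block lengths may be private, and may be zero. Each pass of \textsc{Propose} can process a block in constant time, using a multiplication to sum it and a division to locate $I$ within it. The law of $(\out,T)$ is unchanged, so Theorem~\ref{thm:main} holds with expected time $O(B+L+\ell)$.

For example, take a public number $N$ of sorted records in $\{1,\dots,n\}$. Let $u_i$ be the distance from $N/2$ to the number of records that are at most $i$. This utility has sensitivity $1$ under replacement of a record, and it has $N+1$ blocks. For $\eps\le1$ we thus sample the exponential mechanism for the median exactly, with a purely private trace, in expected time $O(N+\ell)$. Unsorted records can first be passed through a sorting network.

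\subsubsection*{The price of zero privacy loss}
Lemma~\ref{lem:slack} asks for an error of order $p_o^2$, where one might expect order $p_o$ to suffice. In base $e$ the square is unavoidable.

\begin{theorem}\label{thm:constant}
Fix $n\ge2$, a rational $\eps>0$, and $\eps'\ge2\eps$. Let $C^*(R)$ be the infimum of $\max_u\E_u[C]$ over exact samplers on $\{0,\dots,R\}^n$ for which $(\out,C)$ is $\eps'$-DP. Then
\[\lim_{R\to\infty}\frac{C^*(R)}{\eps R\log_2e}=\begin{cases}1&\text{if }\eps'>2\eps,\\2&\text{if }\eps'=2\eps.\end{cases}\]
\end{theorem}

The lower bounds are Theorem~\ref{thm:lower}(a) and (c). The upper bounds, proved in the appendix, use a separate sampler that economizes only on random bits.

\section{Discussion and open questions}
The exponential mechanism can be sampled exactly, in linear time and logarithmic memory, with a trace that adds nothing to its privacy parameter. The term $\eps R$ in the time and randomness is the price of combining exactness with purity. It can be reduced by allowing $\delta>0$, or by changing the distribution in the manner of \cite{balcer}.

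Our guarantees concern instructions and addresses. They do not cover hardware whose instruction latency depends on the operands, and the computation of the utilities must be protected separately. We have not implemented the sampler or tuned its constants, which are large. The absence of privacy loss refers to the DP parameter; we do not claim that the output and trace together retain the bounded range property. It would be useful to determine the best composition bounds for this pair, and to find which other mechanisms have slack like that of Lemma~\ref{lem:slack}.

\appendix
\section{Appendix}
\subsection{Deferred Proofs}

\subsubsection*{Acceptance coins}
\begin{proof}[Proof of Lemma~\ref{lem:coin}]
We construct a random rational $Y$ with
\begin{equation}\label{eq:Y}
\E[Y]=w,\qquad0\le Y\le16\max(w,2^{-h}),
\end{equation}
and return a coin of bias $AY$. Passing from a bounded unbiased estimate to a coin is standard; see \cite{lkpr}.

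\emph{Rational coins.} To toss a coin of rational bias, generate the binary digits of the bias by long division, writing $1$ as $0.11\ldots$. Compare them with fair bits, and return the digit of the bias at the first disagreement. Only a remainder is stored. Each fair bit ends the toss with probability $1/2$, whatever happened before. For rational $y\ge0$, let $\rho(y)$ be $\lfloor y\rfloor$ plus a coin of bias $y-\lfloor y\rfloor$.

\emph{Series.} Call $F$ \emph{simple of size $\xi$} in either of the following cases, with all parameters rational:
\begin{itemize}
\item $F=e^{-\xi}$ with $\xi\ge0$. Put $\gamma_j=\xi/j$.
\item $F=(1-\theta)^m$ with $0<\theta\le1/2$, an integer $m\ge0$, and $\xi=\theta m$. Put $\gamma_j=\theta\max(m-j+1,0)/j$.
\end{itemize}
In both cases $4^{-\xi}\le F\le e^{-\xi}$, $\gamma_1=\xi$ and $0\le\gamma_j\le\xi/j$. Moreover $F=\sum_{j\ge0}(-1)^jt_j$, where $t_j=\gamma_1\cdots\gamma_j\le\xi^j/j!$.

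For an integer $H\ge0$, set $X_0=2^H$ and $X_j=\rho(\gamma_jX_{j-1})$. Stop at the first zero, after which all terms are zero, and return
\[\widehat F=2^{-H}\sum_j(-1)^jX_j.\]
Since $\E[X_j]=2^Ht_j$ is summable, this halts almost surely and $\E[\widehat F]=F$. If $H=0$ and $\xi\le1$, then $\widehat F\in\{0,1\}$. For $F=e^{-\xi}$, this special case is the coin of \cite{cks}, based on von Neumann's method \cite{vn}.

Now let $\xi\le h+1$ and $H=8(h+1)$. We claim that $0\le\widehat F\le2F$ on every run. Each rounding errs by less than $1$, so
\[|X_j-2^Ht_j|\le\sum_{i=1}^j\gamma_{i+1}\cdots\gamma_j\le\sum_{i=1}^j\frac{\xi^{j-i}}{(j-i)!}\le e^\xi.\]
For $j\ge H$ we have $\gamma_j\le1$ and $t_j\le(e\xi/j)^j\le2^{-j}$. Hence $X_j$ and $t_j$ are nonincreasing from index $H$ on. The alternating tails of $X_j$ and $2^Ht_j$ starting at $H$ are thus bounded in absolute value by $X_H\le1+e^\xi$ and by $1$, respectively. Therefore
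\[2^H|\widehat F-F|\le He^\xi+2\le64^{h+1}\le2^HF,\]
which proves the claim. All the $X_j$ and the partial sums have $O(h)$ bits. More than $H+j$ roundings occur with probability at most $\E[X_{H+j}]\le2^{-j}$.

\emph{Larger sizes.} Call $e^{-1}$, or $(1-\theta)^{\lfloor1/\theta\rfloor}$, a \emph{unit}. Its size lies in $(1/2,1]$. Given a simple $F$, factor out the fewest units of the same type so that the remaining factor $F_0$ has size at most $h+1$. If any unit is removed, $F_0$ has size greater than $h$, so $F_0\le2^{-h}$.

Estimate $F_0$ with $H=8(h+1)$. Multiply by independent estimates of the units with $H=0$, stopping at the first zero. The result has mean $F$ and lies in $[0,2\max(F,2^{-h})]$. A fresh unit returns $0$ after two roundings with probability $\gamma_1(1-\gamma_2)\ge1/4$. A unit in progress ends at its next rounding with probability at least $1/2$. So from any state, the work on the units ends within three roundings with probability at least $1/8$.

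\emph{Fractional exponents.} For $F=(1-\theta)^f$ with $0<f<1$ and $0<\theta\le1/2$, we use the coin of \cite{mendo}. At stage $j=1,2,\dots$, return $1$ with probability $1-\theta$. Failing that, return $0$ with probability $f/j$, and otherwise continue. By the binomial series, the probability of returning $0$ is
\[\sum_{j\ge1}\theta^j\,\frac fj\prod_{i<j}\Bigl(1-\frac fi\Bigr)=1-F.\]
The result lies in $[0,2F]$ because $F\ge1/2$. Each stage stops with probability at least $1/2$.

\emph{The estimate $Y$.} If $b=e$, then $w=e^{-rv/D}$ is simple. Otherwise write $1/b=2^{-\nu}(1-\theta)$ with an integer $0\le\nu\le\ell$ and $0\le\theta<1/2$. Then
\[w=(1-1/2)^{\nu rv/D}\,(1-\theta)^{rv/D}.\]
Split both exponents into integer and fractional parts, and omit factors equal to $1$. This leaves at most four factors $F\le1$, each with an unbiased estimate in $[0,2\max(F,2^{-h})]$. Let $Y$ be the product of independent estimates. The product of the numbers $\max(F,2^{-h})$ equals $w$ if every $F\ge2^{-h}$, and is at most $2^{-h}$ otherwise. This proves \eqref{eq:Y}.

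\emph{Cost.} There are at most six phases, and we have shown that each uses $O(h)$ rational coins plus a number with a geometric tail. So for a large enough integer constant $c$, more than $N=c(\ell+j)$ rational coins are used with probability at most $2^{-j-1}$. By Hoeffding's inequality, the first $N$ rational coins use more than $8N$ fair bits with probability at most $e^{-2N}\le2^{-j-1}$. Apart from $O(\ell)$ steps of setup, each fair bit is accompanied by $O(1)$ steps. This gives the tail bound.

The only quantities that can exceed $O(\ell)$ bits are the series or stage index and the fractions formed from it. That index is at most the number of steps taken. In the integral case there are no fractional exponents, and each series stops by index $m+1\le2^{O(\ell)}$.
\end{proof}

\subsubsection*{Shifted proposals}
\begin{proof}[Proof of Lemma~\ref{lem:trial}]
Let $x_i=\min(\kappa v_i,h)$ and $\tilde x_i=\min(\tilde\kappa v_i,h)$. Then $0\le\tilde x_i-x_i\le2^{-g}$. Let $\hat w_i=2^{-x_i}=\max(w_i,2^{-h})$.

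\emph{Correctness.} We have $0\le k_i\le h$ and $Q\le n2^h\le2^{2h}$. So $P$ divides $2^{2h}$, and $U$ is uniform on $\{0,\dots,P-1\}$. Since $P<2Q$ and $c(\tilde s)2^{k_i}\le2^{\tilde x_i}\le2/\hat w_i$, we get $16A\hat w_I\le1$. Given $\tilde s$, outcome $i$ is proposed and accepted with probability
\[\frac{2^{h-k_i}}P\cdot\frac{P\,c(\tilde s)\,2^{k_i}}{64Q}\,w_i=\frac{2^hc(\tilde s)}{64Q}\,w_i.\]
Its average is $a(u)p_i$, where
\begin{equation}\label{eq:a}
a(u)=Z\cdot\E\left[\frac{c(\tilde s)}{64\sum_i2^{-k_i}}\right].
\end{equation}

\emph{A continuous shift.} Define
\[a^*(u)=\int_0^1\frac{Z\,2^{-s}}{64\sum_i2^{-\lfloor x_i+s\rfloor}}\,ds.\]
Let $\psi_s(y)=y\,2^{\{s-\log_2y\}}$, where braces denote the fractional part. This is $y$ rounded up to the grid $2^{s+\mathbb Z}$. It is nondecreasing in $y$ and has period $1$ in $s$. Also $y\le\psi_s(y)\le2y$ and $\int_0^1\psi_s(y)\,ds=y/\ln2$. Monotonicity then gives
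\begin{equation}\label{eq:psi}
\int_0^1|\psi_s(y)-\psi_s(y')|\,ds=\frac{|y-y'|}{\ln2}.
\end{equation}
Put $\hat p_i=\hat w_i/Z=\max(p_i,\,2^{-h}\max_jp_j)$. We have $2^{s-\lfloor x_i+s\rfloor}=\psi_s(\hat w_i)=Z\,\psi_{s-\log_2Z}(\hat p_i)$. By periodicity,
\[a^*(u)=\frac1{64}\int_0^1\frac{ds}{\sum_i\psi_s(\hat p_i)}.\]
Since $n2^{-h}\le1/2$, we have $1\le\sum_i\hat p_i\le3/2$, and the denominator lies in $[1,3]$. Thus $a^*$, and the integrand that defines it, lie in $[1/192,1/64]$.

The largest entries of $p$ and $p'$ differ by at most $\tv$, so $\sum_i|\hat p_i-\hat p'_i|\le2\tv+\tv/2$. By \eqref{eq:psi},
\begin{equation}\label{eq:lip}
|a^*(u)-a^*(u')|\le\frac{5\,\tv}{128\ln2}\le\frac{\tv}{16}.
\end{equation}

\emph{Discretization.} Obtain $\tilde s$ by rounding a uniform $s\in[0,1)$ down. Then $k_i=\lfloor x_i+s\rfloor$ unless $x_i+s$ is within $2^{-g}$ of an integer. Over all $i$, this excludes a set of measure at most $2n2^{-g}$. On that set the integrands for $a$ and $a^*$ differ by at most $1$, since both lie in $[0,1]$. Elsewhere their ratio is $c(\tilde s)2^s$, which is within $2^{1-g}$ of $1$. Hence
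\begin{equation}\label{eq:disc}
|a(u)-a^*(u)|\le3n2^{-g}\le2^{-5\ell-8}.
\end{equation}
In particular $1/256\le a(u)\le1/32$. It remains to absorb this additive error, and we distinguish two cases.

\emph{Case 1: $x\ne x'$.} By symmetry, assume $x_i<x'_i$ for some $i$. Then $\kappa v_i<h$ and $v'_i\ge v_i+1$. Using $h\le\ell+1$ and $\kappa\ge2^{-3\ell}$,
\[w_i-w'_i\ge2^{-h}(1-2^{-\kappa})\ge2^{-4\ell-2}.\]
On the other hand, since $1/Z=\max_jp_j$,
\[|w_i-w'_i|\le Z|p_i-p'_i|+w'_iZ\left|\frac1Z-\frac1{Z'}\right|\le2n\,\tv.\]
So $\tv\ge2^{-5\ell-3}$. The two errors from \eqref{eq:disc} therefore total at most $\tv/16$, and \eqref{eq:lip} gives the claim.

\emph{Case 2: $x=x'$.} If $x_i<h$, then $v_i=v'_i$. If $x_i=h$, then $\tilde x_i=\tilde x'_i=h$, because $\tilde\kappa\ge\kappa$. Thus the expectation in \eqref{eq:a} is the same for both inputs, and $a(u)/a(u')=Z/Z'$.

The outcomes with $x_i<h$ have the same total weight $W\ge1$ on both inputs. The others have total weight at most $1/2$, so $Z'\le3W/2$. Hence
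\[\tv\ge\left|\frac WZ-\frac W{Z'}\right|\ge\frac23\cdot\frac{|Z-Z'|}Z,\qquad|a(u)-a(u')|=a(u)\frac{|Z-Z'|}Z\le\frac{3\,\tv}{64}.\qedhere\]
\end{proof}

\subsubsection*{The schedule}
\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
A proposal is kept or discarded without regard to its value, so the trials actually carried out are independent and identically distributed. Let $N$ be the index of the first accepting trial. By Lemma~\ref{lem:trial}, $N$ is geometric with parameter $a=a(u)$, and $\out$ has law $p$ and is independent of $N$.

Let $G\ge N$ be the round in which the outcome is stored, and let $V=\lceil G/2048\rceil$ be its epoch. The halting bits are independent of everything else, so
\begin{equation}\label{eq:delay}
2^{t+1}\Pr[\out=o,\,T=t]=\E\bigl[2^V;\ \out=o,\ V\le t\bigr].
\end{equation}

\emph{The main term.} Replace $V$ in \eqref{eq:delay} by $V^*=\lceil N/2048\rceil$. With $q=(1-a)^{2048}\le e^{-8}$, the right side becomes $p_o\varphi_t(u)$, where
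\[\varphi_t(u)=2(1-q)\sum_{j=0}^{t-1}(2q)^j\ge1.\]
For $0\le q\le1/8$,
\[-\frac1{1-q}\le\frac{d\ln\varphi_t}{dq}\le\frac2{(1-2q)^2},\]
so this derivative is at most $4$ in absolute value. For $1/256\le a\le1$ we have $|dq/da|\le2048\,(255/256)^{2047}<1$. Lemma~\ref{lem:trial} gives
\[\ln\frac{\varphi_t(u)}{\varphi_t(u')}\le4\,|a(u)-a(u')|\le\frac{\tv}2.\]

\emph{The error.} The replacement changes nothing when $G=N$. When $G>N$, both integrands lie in $[0,2^V]$. Put $\zeta=2^{1/2048}\le1+1/2048$, so that $2^V\le2\zeta^G$. The error is at most $2\,\E[\zeta^G;\,G>N]$.

Let a single trial occupy $1+\Delta$ rounds. If $\Delta\ge k\ge1$, its coin takes more than $kc_0(\ell+K)\ge c_0(\ell+kK)$ steps. By Lemma~\ref{lem:coin}, this has probability at most $2^{-kK}$. Hence
\[\mu:=\E[\zeta^{1+\Delta};\,\Delta\ge1]\le\sum_{k\ge1}\zeta^{1+k}2^{-kK}\le2^{1-K}.\]
It follows that
\[\E[\zeta^{1+\Delta};\,\text{reject}]\le\zeta(1-a)+\mu\le1-2^{-9},\qquad\E[\zeta^{1+\Delta};\,\text{accept}]\le\zeta+\mu\le2.\]
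Summing over the number of rejections gives $\E[\zeta^G]\le2^{10}$.

On the event $G>N$, decompose according to the first trial with $\Delta\ge1$. The rejections before it contribute a factor of at most $\sum_{j\ge0}(1-2^{-9})^j=2^9$. That trial contributes at most $\mu$. The trials after it, if there are any, contribute at most $\E[\zeta^G]$. So the error is at most $2\cdot2^9\cdot2^{1-K}\cdot2^{10}=2^{21-K}$.

\emph{The tail.} By \eqref{eq:delay}, $\Pr[T=t]\le2^{-t-1}\E[2^V]\le2^{10-t}$. Summing gives $\Pr[T>t]\le2^{10-t}$.
\end{proof}

\subsubsection*{Lower bounds on randomness}
We use repeatedly that an event determined by the first $t$ random bits has probability in $2^{-t}\mathbb Z$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $B=\max_u\E_u[C]$, which we may assume is finite. On input $0$, every halting run has probability at most $1/n$, so $B\ge\log_2n$.

Next suppose $\eps<1/3$. Let $S$ consist of $\lfloor n/2\rfloor$ outcomes, let $\alpha=|S|/n\in[1/3,1/2]$, and let $u'$ be the indicator vector of $S$. Then
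\[\Pr_0[\out\in S]-\Pr_{u'}[\out\in S]\ge\alpha(1-\alpha)(1-e^{-\eps})\ge\eps/9.\]
Privacy gives $\Pr_0[\mathcal E]-\Pr_{u'}[\mathcal E]\le2\eps\Pr_0[\mathcal E]+\delta$ for every event $\mathcal E$ concerning $(\out,C)$. Let $t\ge0$ be the largest integer with $2^{-t}>3\eps$. For $\mathcal E=\{\out\in S,\,C\le t\}$, the difference is a multiple of $2^{-t}$ and is at most $3\eps$, so it is at most zero. Taking $\mathcal E=\{\out\in S,\,C>t\}$ now gives $\eps/9\le2\eps\Pr_0[C>t]+\eps/18$. Hence $B\ge(t+1)/36\ge\log_2(1/(3\eps))/36$. Together with $B\ge\log_2n$, this shows $B=\Omega(\log(n/\eps))$ for all $\eps\le1$.

Finally, take $t=\lceil2B\rceil$. By Markov's inequality, some outcome $o$ has $\Pr_0[\out=o,\,C\le t]\ge1/(2n)$. Let $j=\lfloor t\ln2/\eps\rfloor+1$. If $j>R$, then $\eps R\le t$. Otherwise raise $u_o$ from $0$ to $j$. This makes $p_o\le e^{-\eps j}<2^{-t}$, so the event has probability zero. Applying privacy $j$ times gives $1/(2n)\le je^{2\eps j}\delta$. Thus $\ln(1/\delta)=O(t+\log(n/\eps))$. In both cases $L=O(B)$.
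\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Write $\|\cdot\|$ for the distance to the nearest integer. We use a theorem of Baker \cite{baker}: for distinct nonzero rationals $\theta_1,\dots,\theta_k$ and any $\beta>0$, only finitely many positive integers $N$ satisfy $N^{1+\beta}\prod_j\|Ne^{\theta_j}\|<1$. No factor in this product vanishes, since $e^{\theta_j}$ is irrational. So for each fixed $k$ there is a $c>0$ with
\begin{equation}\label{eq:baker}
N^2\prod_{j=1}^k\|Ne^{2\eps j}\|\ge c\qquad\text{for all }N\ge1.
\end{equation}
Implied constants below depend only on $k$ and $\eps$.

Let $R\ge k$, and suppose that $(\out,C)=(o,t)$ is possible on some input. By pure privacy it is possible on all inputs. For $0\le j\le k$, let $u^{(j)}$ give utility $R-j$ to $o$ and utility $j$ to every other outcome. Consecutive inputs in this list are adjacent. Let $\pi_j$ be the probability of $o$ on $u^{(j)}$. Then $\pi_0=\pi$ and
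\[\pi_{j+1}=\frac{e^{2\eps}\pi_j}{1+(e^{2\eps}-1)\pi_j},\qquad\text{so}\qquad e^{2\eps}\pi_j-\pi_{j+1}=O(\pi^2).\]
The last difference is the sum of $e^{2\eps}\Pr_{u^{(j)}}[\mathcal E]-\Pr_{u^{(j+1)}}[\mathcal E]$ over the two events $\{\out=o,\,C=t\}$ and $\{\out=o,\,C\ne t\}$. By $2\eps$-DP both terms are nonnegative, so each is $O(\pi^2)$.

The numbers $N_j=2^t\Pr_{u^{(j)}}[\out=o,\,C=t]$ are integers, and $1\le N_0\le2^t\pi$. We have shown that $|e^{2\eps}N_j-N_{j+1}|=O(2^t\pi^2)$. By induction, $\|N_0e^{2\eps j}\|=O(2^t\pi^2)$ for $j\le k$. Substituting in \eqref{eq:baker} gives $(2^t\pi)^2(2^t\pi^2)^k=\Omega(1)$, that is,
\[t\ge\frac{2k+2}{k+2}\log_2\frac1\pi-O(1).\]
Let $R\to\infty$, and then $k\to\infty$.
\end{proof}

\subsubsection*{The leading constant}
\begin{proof}[Proof of Theorem~\ref{thm:constant}]
We have $\log_2(1/\pi)=\eps R\log_2e+O(1)$, so only the upper bounds remain. Partition $[0,1)$ into intervals of lengths $p_1,\dots,p_n$, and reveal the binary digits of a uniform point. The outcome is \emph{decided} once the revealed dyadic interval lies within one part. After $j$ digits it is undecided with probability at most $n2^{-j}$.

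Reveal $K$ digits in the first epoch and two more in each later epoch. After each epoch draw a fair bit, and halt if it is $1$ and the outcome is decided. This sampler is exact and uses $C=K+3T-2$ bits. If $V$ is the epoch in which the outcome is decided, then \eqref{eq:delay} holds. Its right side differs from $2p_o$ by at most
\[\E[2^V;\,V\ge2]\le\sum_{j\ge2}2^j\,n\,2^{-K-2(j-2)}=8n2^{-K}=:\tau.\]
When $\tau<\pi$, the likelihood ratio of $(\out,T)$ on adjacent inputs is therefore at most $e^{2\eps}(1+\tau/\pi)/(1-\tau/\pi)$. For fixed $\eps'>2\eps$, some $K=\log_2(1/\pi)+O(1)$ makes this at most $e^{\eps'}$. For $\eps'=2\eps$, Lemma~\ref{lem:slack} with $\varphi=\varphi'=2$ shows that some $K=2\log_2(1/\pi)+O(1)$ suffices. In both cases $\E[T]=O(1)$.
\end{proof}

\subsubsection*{Limits on stronger guarantees}
\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(a) Compare $u=(R,\dots,R)$ with the input obtained by setting $u_i=0$. The probability of outcome $i$ rises from $1/n$ to at least $1/2$. With the same random bits, the two runs agree until entry $i$ is read. So on $u$ that entry is read with probability at least $1/2-1/n$. Sum over $i$.

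For (b) and (c), note that when $\eps=\ln2$ we may use the rescaled weights $2^{R-u_i}$. Every integer $W\in[2^{R-1},2^R)$ is a sum of exactly $R$ such weights. Indeed, its binary expansion has at most $R$ terms, and since $W\ge R$ we can split terms in half until there are $R$ of them.

(b) This adapts the common denominator argument of \cite{bendov}. Suppose that $\beta=\Pr[C=t\mid\out=o]$ is positive. Then $2^t\beta p_o$ is a positive integer on every input, so $p_o/p'_o$ is always rational. If $u=0$ and $u'$ is the indicator vector of one outcome other than $o$, this ratio is $(n-1+e^{-\eps})/n$. That number is irrational for rational $\eps$.

For $\eps=\ln2$ and $n=R+1$, set $u_o=R$. Then $1/p_o=W+1$ takes every integer value in $(2^{R-1},2^R]$. Every positive integer up to $2^R$ has a multiple in this range. So $2^t\beta$ is a multiple of $\operatorname{lcm}(1,\dots,2^R)$. Nair \cite{nair} proved that $\operatorname{lcm}(1,\dots,N)\ge2^N$ for $N\ge7$, and hence $t\ge2^R$.

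(c) Split the input into halves. For each $W\in[2^{R-1},2^R)$, fix a half of total weight $W$. If the halves have totals $W$ and $W'$, the output lies in the second half with probability $W'/(W+W')$. These probabilities form a Cauchy matrix with rescaled columns, which has full rank $2^{R-1}$.

Suppose the sampler has at most $2^s$ states, counting its program counter and output register. We may assume that it completes all $k$ passes. Its state is handed from one half to the other $2k-1$ times. For a fixed sequence of handed-over states, the probability of that sequence together with an output in the second half is a function of $W$ times a function of $W'$. The matrix therefore has rank at most $2^{(2k-1)s}$.

(d) This observation is classical \cite{ky}. On a fixed input, a sampler with finite memory is a finite Markov chain with rational transition probabilities, so its output probabilities are rational. The probability $1/(n-1+e^{-\eps})$, which occurs on the input $u'$ from (b), is irrational.
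\end{proof}

\end{document}
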